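# The Null Space Property for Joint Sparse Recovery by Volume Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_{2,1}$ norm used in joint sparse recovery is the first intrinsic volume of the zonotope generated by the rows of the unknown matrix, and its null space property ignores the rank. We ask what happens if one minimizes the $k$-th intrinsic volume instead, or its $\ell_p$ analogue for $p\in(0,1]$. We prove a null space property which is necessary and sufficient for the recovery, from noiseless real data, of all matrices of rank at least $k$ with a given support. It depends on $k$ but not on the number of measurement vectors. We then give a sufficient condition on single null vectors, with the best possible constant. It shows that, for $p$ small enough depending on the sensing matrix but not on the signal, all $s$-sparse matrices of rank at least $k$ are recovered as soon as any $2s-k+1$ columns are independent. No method can do better. Finally, for fixed $p$ and $2\le s\le N/2$, the least number of measurements with which the minimization recovers all these matrices is of order $s+s\log(eN/s)/\log(es/(s-k+1))$.

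## 1 Introduction

Let $A$ be a real matrix of size $m\times N$ with null space $N(A)$. In the multiple measurement vector problem, one is given $B\in\mathbb R^{m\times r}$ and looks for a solution $X\in\mathbb R^{N\times r}$ of $AX=B$ which is $s$-sparse, i.e. has at most $s$ nonzero rows. For an index set $T$, we write $X_T$ for the rows of $X$ in $T$ and $A_T$ for the columns of $A$ in $T$. The support of $X$ is the index set of its nonzero rows. Throughout, $p\in(0,1]$. The usual approach is

$$\text{minimize}\ \sum_{j=1}^N\|Y_j\|_2^p\quad\text{subject to}\quad AY=B. \tag{1}$$

We say that such a minimization *recovers* $X$ if $X$ is its unique minimizer when $B=AX$. Extending [2] and [7], Lai and Liu [13] proved the following.

**Theorem 1.1** *For every $r\ge1$, the minimization (1) recovers all $X$ with support in $S$ if and only if*

$$\|z_S\|_p^p<\|z_{S^c}\|_p^p\quad\text{for all } z\in N(A)\setminus\{0\}. \tag{2}$$

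So further measurement vectors do not help (1) in the worst case. They do help the underlying problem, provided that they are linearly independent (cf. [3] and [6]).

**Theorem 1.2** *Let $1\le k\le\min\{r,s\}$ and $2s-k+1\le N$. Every $s$-sparse $X$ of rank at least $k$ is the only $s$-sparse solution of $AY=AX$ if and only if any $2s-k+1$ columns of $A$ are linearly independent.*

Davies and Eldar [6] showed that (1) cannot use this gain. If (2) is strictly violated, then a rank one signal is not recovered, and neither are its small perturbations of any rank.

The methods known to use the rank are mostly greedy or subspace algorithms (cf. [6], [12], [14]). Two objectives have also been designed for this purpose. The orthogonally weighted $\ell_{2,1}$ functional of [16] is discontinuous, and it is proved in [15] to give exact recovery when the rank equals the sparsity. The subspace penalty of [21] is shown to give exact recovery in the limit $p\to0$. We know of no earlier objective with a necessary and sufficient null space property that improves with the rank.

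The proof of Theorem 1.1 suggests where to look. It averages (2) over a sphere. For $p=1$, this is the computation of the mean width of the zonotope $\sum_j[0,Y_j]\subset\mathbb R^r$. Up to normalization, the mean width is the first of the $r$ intrinsic volumes, and it is natural to ask what the others recover. For $1\le k\le r$, put

$$V_k(Y)=\sum_{|I|=k}\det(Y_IY_I^T)^{p/2}.$$

When $p=1$, this is the $k$-th intrinsic volume of the zonotope (cf. [17]). We study

$$\text{minimize}\ V_k(Y)\quad\text{subject to}\quad AY=B. \tag{3}$$

For $k=1$ this is (1). For $k=r$, it minimizes the $\ell_p$ quasi-norm of the maximal minors of $Y$. The function $V_k$ is continuous, but it vanishes on all matrices of rank less than $k$, so the perturbation argument above does not apply to it. In practice one may take $k=\operatorname{rank}B$.

Our main result is the following.

**Theorem 1.3** *Let $S$ be an index set with $|S|=s$, and let $1\le k\le\min\{r,s\}$. The following conditions are equivalent:*

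*(a) The minimization (3) recovers every $X\in\mathbb R^{N\times r}$ of rank at least $k$ with support in $S$;*

*(b) The same holds when $r=k$;*

*(c) For $l=1,\dots,k$, every $T\subset S$ with $|T|=s-k+l$, and every $U\in\mathbb R^{N\times l}$ with linearly independent columns in $N(A)$,*

$$V_l(U_T)<V_l(U_{S^c}). \tag{4}$$

For $k=1$ we get Theorem 1.1 back. In general, the first level $l=1$ of (4) reads

$$\|z_T\|_p^p<\|z_{S^c}\|_p^p\quad\text{for all }T\subset S,\ |T|=s-k+1,\ z\in N(A)\setminus\{0\}. \tag{5}$$

Thus $k-1$ entries have disappeared from the left-hand side of (2). Condition (5) also governs the recovery of one vector when $k-1$ elements of its support are known in advance (cf. [20] and [1]). The higher levels of (4) cannot be omitted, but all of them follow from one inequality on single vectors.

**Theorem 1.4** *Let $1\le k\le\min\{r,s\}$ and $2s-k+1\le N$. Suppose that*

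$$\|z_T\|_p^p<\frac{s-k+1}{s}\,\|z_{T^c}\|_p^p \tag{6}$$

*for all $z\in N(A)\setminus\{0\}$ and all $T\subset\{1,\dots,N\}$ with $|T|=s-k+1$. Then (3) recovers every $s$-sparse $X$ of rank at least $k$. If $<$ is replaced by $\le$ in (6), there is a matrix $A$ for which no method does so.*

*The hypothesis (6) holds in each of the following cases:*

*(i) Any $2s-k+1$ columns of $A$ are linearly independent, and $p$ is small enough in terms of $A$, $s$ and $k$;*

*(ii) The columns of $A$ are unit vectors of coherence $\mu$, with $(2s-k)\mu<1$, and $p\in(0,1]$ is arbitrary.*

By (i), the minimization (3) attains the limit in Theorem 1.2 at every rank, with one positive exponent for all signals. For $k=1$, see [18] and [13, Theorem 3.1]. By (ii), it attains already at $p=1$ the bound $s<(\mu^{-1}+k)/2$, which in [3] guarantees uniqueness of the sparsest solution.

We also determine the number of measurements that (3) needs.

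**Theorem 1.5** *Let $2\le s\le N/2$ and $1\le k\le\min\{r,s\}$, and put*

$$m_*=s+\frac{s\log(eN/s)}{\log\big(es/(s-k+1)\big)}.$$

*There are constants $C,\varepsilon>0$, depending only on $p$, such that the following hold.*

*(a) If $A$ has independent standard Gaussian entries and $m\ge Cm_*$, then with probability at least $1-4e^{-\varepsilon m}$ the minimization (3) recovers every $s$-sparse $X$ of rank at least $k$.*

*(b) If $A$ is any matrix for which (3) recovers every such $X$, then $m\ge p\,m_*/15$.*

For fixed $p$, the minimization (1) needs order $s\log(eN/s)$ measurements at every rank (cf. [6] and [9]). The minimization (3) improves this order when $k/s\to1$ and $N/s\to\infty$. For example, if $N=s^2$ and $k\ge s-s^{0.99}$, then $O(s)$ measurements suffice for (3), even with $p=1$, while (1) needs order $s\log s$.

Theorems 1.3, 1.4 and 1.5 are proved in §2, §3 and §4, respectively. In §5 we explain the role of the separate levels of (4) and discuss the computation of the minimizer.

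## 2 The Proof of Theorem 1.3

For an $N\times l$ matrix $W$, let $\omega(W)$ be the vector with coordinates $\omega(W)(I)=\det W_I$, $|I|=l$. If $\eta$ is a vector indexed by the $l$-subsets of $\{1,\dots,N\}$, then $\eta_T$ denotes its restriction to the subsets of $T$. Thus $V_l(W_T)=\|\omega(W)_T\|_p^p$.

We first show that (a) and (b) are equivalent. The following lemma plays the role of the spherical average in [13]. For $p=1$, it is the Gaussian form of Kubota's formula.

**Lemma 2.1** *Let $G$ be an $r\times k$ standard Gaussian matrix. There is $c>0$, depending only on $k$ and $p$, such that $\mathbb E\,V_k(YG)=c\,V_k(Y)$ for all $Y\in\mathbb R^{N\times r}$.*

**Proof.** For $|I|=k$, the matrix $Y_IG$ has the same distribution as $(Y_IY_I^T)^{1/2}G_0$, where $G_0$ is a $k\times k$ standard Gaussian matrix. Sum over $I$ and take $c=\mathbb E|\det G_0|^p$. ∎

Assume (b). Let $X$ be as in (a), and let $AY=AX$ with $Y\ne X$. Almost surely, $XG$ has rank $k$ and $YG\ne XG$, so that $V_k(XG)<V_k(YG)$. Taking expectations gives (a). Conversely, (b) follows from (a) by appending $r-k$ zero columns.

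Next we show that (b) implies (c). Suppose that a nonzero $z\in N(A)$ has support in $S$. Choose $X$ of rank $k$ with support in $S$ and first column $z$. Replacing this column by zero gives another feasible matrix, at which $V_k$ vanishes. This contradicts (b), so $A_S$ is injective.

Now let $l$, $T$ and $U$ be as in (c). By injectivity, $U_{S^c}$ has rank $l$, and the right-hand side of (4) is positive. We may therefore assume that $U_T$ has rank $l$. Let $J=S\setminus T$, and let $E_J$ be the matrix whose $k-l$ columns are the unit vectors $e_j$, $j\in J$. Write $U=U'+U''$ with $U'$ supported in $S$ and $U''$ supported in $S^c$. Put

$$X=[E_J,\ U'],\qquad Y=[E_J,\ -U'']. \tag{7}$$

Then $AX=AY$ and $X\ne Y$. A nonzero maximal minor of either matrix must use all the rows in $J$. Hence $V_k(X)=V_l(U_T)>0$ and $V_k(Y)=V_l(U_{S^c})$. In particular $X$ has rank $k$, and (b) gives (4).

It remains to show that (c) implies (b). Note that $A_S$ is injective by (5). Let $X\in\mathbb R^{N\times k}$ have rank $k$ and support in $S$, and let $Y=X+U$ with $AU=0$. For $0\le l\le k$ and $J\subset S$ with $|J|=k-l$, define

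$$\eta^J(K)=\det\begin{pmatrix}Y_J\\U_K\end{pmatrix},\qquad |K|=l.$$

We have $Y_{S^c}=U_{S^c}$ and $X_S=Y_S-U_S$. Since the determinant is linear in each row,

$$\omega(Y)(J\cup K)=\pm\eta^J(K)\quad(K\subset S^c),\qquad \omega(X)(I)=\sum_{J\subset I}\pm\eta^J(I\setminus J)\quad(I\subset S), \tag{8}$$

where the signs depend only on the index sets. Apply $|x+y|^p\le|x|^p+|y|^p$ to the second identity and sum over $I$. The terms with $|J|=k$ also occur in $\|\omega(Y)\|_p^p$, and we obtain

$$\|\omega(Y)\|_p^p-\|\omega(X)\|_p^p\ \ge\sum_{J\subset S,\ |J|<k}\Big(\|\eta^J_{S^c}\|_p^p-\|\eta^J_{S\setminus J}\|_p^p\Big). \tag{9}$$

Fix $J$ with $|J|=k-l<k$. If the rows of $Y_J$ are dependent, then $\eta^J=0$. Otherwise, choose an orthogonal matrix $[Q',Q]$ of order $k$ such that the $l$ columns of $Q$ span the null space of $Y_J$. Multiplying by it on the right makes the matrix defining $\eta^J(K)$ block triangular. Hence

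$$\eta^J=\pm\det(Y_JQ')\,\omega(UQ), \tag{10}$$

where the factor in front is $\pm1$ if $J$ is empty. The columns of $UQ$ lie in $N(A)$, and $|S\setminus J|=s-k+l$. By (c), the term of (9) indexed by $J$ is therefore positive unless $\eta^J=0$.

It follows that $V_k(Y)\ge V_k(X)$. If equality holds, then $\eta^J=0$ whenever $|J|<k$, and (8) gives $\omega(Y)=\omega(X)$. So $Y$ has rank $k$, and its nonzero maximal minors use only rows in $S$. Every nonzero row of $Y$ occurs in such a minor. Thus $U$ is supported in $S$, which forces $U=0$. This completes the proof of Theorem 1.3. ∎

## 3 A Condition for the Exact Recovery using (3)

We verify (4) in a stronger form, which will be useful in §5. Let $\mathcal N_l$ be the linear span of the vectors $\omega(U)$, where $U$ has $l$ columns, all in $N(A)$. The stronger form is

$$\|\eta_T\|_p^p<\|\eta_{S^c}\|_p^p\quad\text{for } 1\le l\le k,\ \ \eta\in\mathcal N_l\setminus\{0\},\ \ T\subset S,\ |T|=s-k+l. \tag{11}$$

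We have two tools for it. The first is a version for minors of Tropp's exact recovery condition [19]. The Cauchy–Binet formula is used in a similar way to bound volumes of zonotopes in [11].

**Lemma 3.1** *Suppose that $A_S$ is injective, and let $H=A_S^\dagger A_{S^c}$. Then every nonzero $\eta\in\mathcal N_l$ has $\eta_{S^c}\neq0$, and for $T\subset S$,*

$$\|\eta_T\|_p^p\le\Big(\max_{K\subset S^c,\,|K|=l}\ \sum_{I\subset T,\,|I|=l}|\det H_{I,K}|^p\Big)\|\eta_{S^c}\|_p^p .$$

**Proof.** If $AU=0$, then $U_S=-HU_{S^c}$. By the Cauchy–Binet formula and linearity, every coordinate of $\eta\in\mathcal N_l$ is a linear function of $\eta_{S^c}$. For $I\subset S$, this function is $\eta(I)=(-1)^l\sum_{K\subset S^c}\det H_{I,K}\,\eta(K)$. Take $p$-th powers and sum over $I\subset T$. ∎

The second tool moves the indices of a minor out of $S$ one at a time.

**Theorem 3.1 (Comparison Theorem)** *Let $T\subset S$ with $|T|\ge l$, and let $\theta_1,\dots,\theta_l\ge0$. Suppose that for $i=1,\dots,l$,*

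$$\|z_{T\setminus J}\|_p^p\le\theta_i\|z_{S^c}\|_p^p \tag{12}$$

*whenever $J\subset T$, $|J|=l-i$, and $z\in N(A)$ vanishes on $J$. Then*

$$\|\eta_T\|_p^p\le\theta_1\cdots\theta_l\,\|\eta_{S^c}\|_p^p\quad\text{for all }\eta\in\mathcal N_l.$$

**Proof.** Regard $\eta$ as an alternating function of $l$ indices. For a set $F$ of $l-1$ indices, listed in increasing order, define $z^F\in\mathbb R^N$ by $z^F_j=\eta(F,j)$. This vector vanishes on $F$. If $\eta=\omega(U)$, expansion along the last row shows that $z^F$ is a combination of the columns of $U$. By linearity, $z^F\in N(A)$ for all $\eta\in\mathcal N_l$.

Let $w_i$ be the sum of $|\eta(I)|^p$ over the sets $I$ with $l-i$ elements in $T$ and $i$ elements in $S^c$. For each $F$ with $l-i$ elements in $T$ and $i-1$ elements in $S^c$, apply (12) to $z^F$ and $J=F\cap T$. Now sum over these $F$. Each term of $w_{i-1}$ appears $l-i+1$ times on the left, and each term of $w_i$ appears $i$ times on the right. Hence

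$$(l-i+1)\,w_{i-1}\le\theta_i\,i\,w_i,\qquad i=1,\dots,l.$$

Chaining these inequalities gives $l!\,w_0\le\theta_1\cdots\theta_l\,l!\,w_l$, which is the claim. ∎

If (2) holds, compactness allows us to take all $\theta_i<1$. So (2) implies (11) for every $k$, and nothing guaranteed by Theorem 1.1 is lost for signals of rank at least $k$. The gain comes from the fact that only the product of the $\theta_i$ needs to be less than one.

**Proof of Theorem 1.4.** Put $a=s-k+1$. We may assume that $N(A)\neq\{0\}$. Condition (6) says that $\|z_T\|_p^p<\frac a{s+a}\|z\|_p^p$ when $|T|=a$. By compactness, $s+a$ can be replaced here by some real number $\nu>s+a$. Averaging over the $a$-subsets of a larger set $R$, we get

$$\|z_R\|_p^p\le\frac{|R|}{\nu}\|z\|_p^p\quad\text{for } z\in N(A),\ |R|\ge a. \tag{13}$$

Fix $S$ with $|S|=s$. By (13), $A_S$ is injective. Let $l$ and $T$ be as in (11), and let $i$, $J$ and $z$ be as in (12). Then $|T\setminus J|=a+i-1$ and $|S\setminus J|=s-l+i\ge a$. Since $z$ vanishes on $J$, (13) gives

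$$\|z_{T\setminus J}\|_p^p\le\frac{a+i-1}{\nu}\|z\|_p^p,\qquad \|z_{S^c}\|_p^p=\|z\|_p^p-\|z_{S\setminus J}\|_p^p\ge\frac{\nu-s+l-i}{\nu}\|z\|_p^p.$$

So we may take $\theta_i=(a+i-1)/(\nu-s+l-i)$. Some of these numbers may exceed one. However, reversing the order of the denominators shows that

$$\theta_1\cdots\theta_l=\prod_{i=0}^{l-1}\frac{a+i}{\nu-s+i}<1.$$

Theorem 3.1 and the first assertion of Lemma 3.1 give (11), and Theorem 1.3 gives the recovery.

For the sharpness, let $N(A)$ be spanned by the indicator vector of a set of $s+a=2s-k+1$ indices. Then (6) holds with $\le$. The corresponding columns are dependent, so by Theorem 1.2 no method recovers all $s$-sparse matrices of rank at least $k$.

Finally, put $n=2s-k+1$. To obtain (6), it suffices to show that $\|z\|_p^p>n$ for all $z\in N(A)$ with $\|z\|_\infty=1$.

In case (i), let $\alpha_n>0$ be the least singular value of the submatrices of $A$ with $n$ columns. Let $R$ index the $n$ entries of $z$ of largest modulus. Then

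$$\alpha_n\le\|A_Rz_R\|_2=\|A_{R^c}z_{R^c}\|_2\le\sqrt N\,\|A\|\,\|z_{R^c}\|_\infty .$$

Hence $\|z\|_p^p\ge(n+1)\big(\alpha_n/(\sqrt N\|A\|)\big)^p$, which exceeds $n$ for all small $p$.

In case (ii), take the inner product of $Az=0$ with a column $A_j$ for which $|z_j|=1$. This gives $1\le\mu(\|z\|_1-1)$, so $\|z\|_p^p\ge\|z\|_1\ge1+1/\mu>n$. ∎

## 4 The Number of Measurements

Throughout this section,

$$a=s-k+1,\qquad L=\log(eN/s),\qquad \Lambda=\log(es/a),$$

so that $m_*=s+sL/\Lambda$. With so few rows, the restricted condition numbers of $A$ may be large. We shall use Theorem 3.1 for small $l$ only. For large $l$ we use Lemma 3.1, because a large determinant deviates far more rarely than a single singular value does. Put $\varepsilon=16^{-1/p}/(10e)$.

**Lemma 4.1** *Let $A$ be standard Gaussian with $s\le\varepsilon m$. Fix $S$ with $|S|=s$, and fix $I\subset S$ and $K\subset S^c$ with $|I|=|K|=l\ge1$. Then $H=A_S^\dagger A_{S^c}$ satisfies*

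$$\mathbb P\big(|\det H_{I,K}|^p\ge4^{-l}\big)\le e^{-\varepsilon ml}.$$

**Proof.** Let $P$ be the orthogonal projection onto the orthogonal complement of the range of $A_{S\setminus I}$. Its rank is $m-s+l$ almost surely. The rows of $A_S^\dagger$ indexed by $I$ form the matrix $(PA_I)^\dagger$. Writing $PA_I=O\Gamma$, where $O$ has $l$ orthonormal columns, we get $H_{I,K}=\Gamma^{-1}O^TA_K$.

The matrix $O^TA_K$ is standard Gaussian of order $l$ and is independent of $A_S$. By Gram–Schmidt orthogonalization, $(\det H_{I,K})^2$ is therefore distributed as

$$\prod_{i=1}^l\chi_i^2\big/\chi^2_{m-s+i},$$

with independent chi-square variables. Let $\lambda=\lceil\varepsilon m\rceil\le2\varepsilon m$. We have

$$\mathbb E(\chi^2_n)^\lambda=\prod_{j=0}^{\lambda-1}(n+2j),\qquad \mathbb E(\chi_n^2)^{-\lambda}=\prod_{j=1}^{\lambda}(n-2j)^{-1},$$

the latter for $n>2\lambda$. Consequently,

$$\mathbb E(\det H_{I,K})^{2\lambda}\le\Big(\frac{s+2\lambda}{m-s-2\lambda}\Big)^{\lambda l}\le(10\varepsilon)^{\lambda l}=e^{-\lambda l}\,16^{-\lambda l/p}.$$

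Markov's inequality finishes the proof. ∎

We also need two standard estimates. If $G$ is an $m\times n$ standard Gaussian matrix with $2\le n\le m$, then for $t>0$,

$$\mathbb P\big(\sigma_{\max}(G)\ge\sqrt m+\sqrt n+t\big)\le e^{-t^2/2},\qquad \mathbb P\big(\sigma_{\min}(G)\le t\big)\le\Big(\frac{e\sqrt m\,t}{m-n+1}\Big)^{m-n+1}. \tag{14}$$

See [5, Theorem II.13] for the first, and [4] or [10, Proposition A.3] for the second.

**Proof of Theorem 1.5 (a).** Let $D=\lceil4e^{13}\rceil$ and $C=\max\{10(D+1),6/\varepsilon\}$, and put $u=sL/m$. The hypothesis gives $s\le m/C$ and $u\le\Lambda/C$. We prove (11) for all $S$ of size $s$ at once. Almost surely, all the matrices $A_S$ are injective.

Consider first the levels $l\le k$ with

$$l\ge\max\{s-k,\ 1+3u/\varepsilon\}. \tag{15}$$

For each $l$, the number of triples $(S,I,K)$ in Lemma 4.1 is at most $\binom Ns2^s\binom Nl\le e^{3sL}=e^{3um}$. So, except with probability

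$$\sum_{l\ge1+3u/\varepsilon}e^{3um-\varepsilon ml}\le2e^{-\varepsilon m},$$

we have $|\det H_{I,K}|^p<4^{-l}$ for all these triples and all $l$ in (15). A set $T$ in (11) has $|T|=s-k+l\le2l$, so it has at most $4^l$ subsets $I$. Lemma 3.1 now gives (11) at these levels.

At the remaining levels, the sets $T$ in (11) satisfy

$$|T|<2a+3u/\varepsilon\le2a+\Lambda/2\le3\sqrt{sa}, \tag{16}$$

because $\Lambda\le2\sqrt{s/a}$.

Put $b=Ds$, $n=\min\{N,s+b\}$ and $v=1+(D+1)u$. Note that $2\le n\le m/2$. Let $\alpha$ and $\beta$ be the least and the greatest singular value of the submatrices of $A$ with $n$ columns. There are at most $e^{(D+1)sL}=e^{(v-1)m}$ such submatrices. By (14), except with probability $2e^{-m}$,

$$\beta\le4\sqrt{vm},\qquad\alpha\ge e^{-2v}\sqrt m/(2e).$$

Since $5v\le5+\Lambda/2$, it follows that

$$\beta^2/\alpha^2\le e^{7+5v}\le e^{13}\sqrt{s/a},\qquad\text{so}\qquad b\,\alpha^2/\beta^2\ge4\sqrt{sa}. \tag{17}$$

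We now use the usual decomposition into blocks (cf. [8] and [13, §3]). Given $z\in N(A)$, split $S^c$ into sets $K_1,K_2,\dots$ of size $b$, the last possibly smaller, in order of decreasing $|z_j|$. Then

$$\alpha\|z_S\|_2\le\|A_{S\cup K_1}z_{S\cup K_1}\|_2\le\beta\sum_{j\ge2}\|z_{K_j}\|_2\le\beta\, b^{1/2-1/p}\sum_{j\ge1}\|z_{K_j}\|_p\le\beta\, b^{1/2-1/p}\|z_{S^c}\|_p.$$

By Hölder's inequality, (16) and (17),

$$\|z_T\|_p\le\frac\beta\alpha\Big(\frac{|T|}b\Big)^{1/p-1/2}\|z_{S^c}\|_p\le\frac\beta\alpha\Big(\frac{|T|}b\Big)^{1/2}\|z_{S^c}\|_p\le\frac{\sqrt3}2\|z_{S^c}\|_p .$$

Thus Theorem 3.1 applies with all $\theta_i<1$, and (11) holds at the remaining levels too. The total exceptional probability is at most $4e^{-\varepsilon m}$. ∎

**Proof of Theorem 1.5 (b).** We adapt the packing argument of [9]. By Theorem 1.3, condition (5) holds for every $S$ of size $s$. Hence $A_S$ is injective and $m\ge s$. Averaging (5) over $T$ gives $\|z_S\|_p^p\le\frac sa\|z_{S^c}\|_p^p$ for $z\in N(A)$.

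On the range of $A$, define $q(w)=\min\{\|y\|_p^p:Ay=w\}$. This function is subadditive and homogeneous of degree $p$. If $x$ is supported in $S$ and $Ay=Ax$, then with $z=y-x$,

$$\|x\|_p^p\le\|y_S\|_p^p+\|z_S\|_p^p\le\|y_S\|_p^p+\frac sa\|y_{S^c}\|_p^p\le\frac sa\|y\|_p^p .$$

Therefore $\frac as\|x\|_p^p\le q(Ax)\le\|x\|_p^p$ for all $s$-sparse vectors $x$.

Let $t=\lfloor s/2\rfloor\ge s/3$. By [9, Lemma 2.3], there are at least $(N/4t)^{t/2}$ subsets of $\{1,\dots,N\}$ of size $t$ whose pairwise intersections have fewer than $t/2$ elements. Their indicator vectors $x_i$ satisfy $q(Ax_i)\le t$, and $q(Ax_i-Ax_j)>at/s$ for $i\ne j$.

The sets $Ax_i+\{q\le at/(2s)\}$ are thus disjoint and contained in $\{q\le t+at/(2s)\}$. Comparing volumes in the range of $A$, we find

$$(N/4t)^{t/2}\le(1+2s/a)^{m/p}\le e^{2\Lambda m/p}.$$

Hence $s\log(N/2s)\le12\Lambda m/p$. Since $L\le\log(N/2s)+2$ and $\Lambda\ge1$, we conclude that $m_*\le3s+12m/p\le15m/p$. ∎

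## 5 Remarks

**Remark 5.1** No level of (4) can be omitted in general. Take $k=s$ and $1\le l\le k$. Let $O$ be an orthogonal matrix of order $l$ with no zero entry. Its minors of orders $1,\dots,l-1$ are less than one in modulus. Let $H$ be $O$ followed by $s-l$ zero rows, and put $A=[I_s,H]$ and $S=\{1,\dots,s\}$.

The levels below $l$ hold by Lemma 3.1. Those above $l$ are vacuous, since $\dim N(A)=l$. Level $l$ fails for $U=\binom{-H}{I_l}$ and $T=\{1,\dots,l\}$, where both sides of (4) equal one.

The first level alone has an exact meaning.

**Proposition 5.1** *Let $p=1$, $r=k$ and $|S|=s\ge k$. Every $X$ of rank $k$ with support in $S$ is a strict local minimizer of (3) with $B=AX$ if and only if (5) holds.*

**Proof.** In the proof that (b) implies (c), we compared $X$ with two kinds of feasible matrices: the one with a column set to zero, and $Y$ in (7). When $p=l=1$, the function $V_k$ is affine on the segment from $X$ to either of them. So that proof needs only strict local minimality, and (5) is necessary.

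Conversely, by compactness, (5) holds with a factor $\theta<1$ on its right-hand side. In (9), the terms with $|J|\le k-2$ are $O(\|U\|^2)$. Hence

$$V_k(X+U)-V_k(X)\ge(1-\theta)\sum_{J\subset S,\,|J|=k-1}\ \sum_{j\in S^c}\Big|\det\begin{pmatrix}X_J\\U_j\end{pmatrix}\Big|-O(\|U\|^2).$$

Since $X$ has rank $k$, the double sum vanishes only if $U_{S^c}=0$. As $A_S$ is injective, it is a norm on $\{U:AU=0\}$. It therefore dominates the error term when $U$ is small. ∎

For $k\ge2$, the problem (3) is in general nonconvex even when $p=1$. Under our sufficient conditions, however, it can be solved by linear programming.

**Proposition 5.2** *Let $p=1$ and $r=k$. Suppose that (11) holds for $S$, as it does under (6) or on the event constructed for Theorem 1.5 (a). Let $X$ have rank $k$ and support in $S$. Then $\omega(X)$ is the unique vector of least $\ell_1$ norm in the affine hull of $\{\omega(Y):AY=AX\}$.*

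**Proof.** Let $\omega$ be an affine combination of vectors $\omega(Y)$, and form the same combination of the corresponding vectors $\eta^J$. By (10), the new $\eta^J$ belong to $\mathcal N_{k-|J|}$ when $|J|<k$. The identities (8), and hence (9), remain valid with $\omega$ in place of $\omega(Y)$. By (11), we get $\|\omega\|_1>\|\omega(X)\|_1$ unless $\eta^J=0$ for all $|J|<k$. In that case, (8) gives $\omega=\omega(X)$. ∎

The affine hull can be computed from the data. Let $Y_0$ be any solution of $AY=B$, and let the columns of $Z$ form a basis of $N(A)$. Then the hull is $\omega(Y_0)$ plus the span of the vectors $\omega(W)$, where $W$ runs over the other $k$-column submatrices of $[Y_0,Z]$. This follows from the Cauchy–Binet formula, because the minors of a matrix of indeterminates are linearly independent polynomials. The support of $X$ is the union of the sets $I$ with $\omega(X)(I)\ne0$, and the support determines $X$.

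**Remark 5.2** This linear program has $\binom Nk$ coordinates. Its size is polynomial for fixed $k$ only, and we claim no computational advantage over combinatorial search. Our results also concern exact data only. It remains to find an efficient way to solve (3) when $k$ is large, and to establish its stability under noise.
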